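# Tight Storage Bounds for Multimodal Remote Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits are needed to describe a scheduler for remote inference with $M$ modalities, when the inference error is a general function of the Age of Information (AoI) vector and ages are truncated at $K$. Zhang, Sun, and Ji recently reduced an optimal scheduler to a table with at most $M(M-1)K^{M-2}$ rows. We determine how far this table can be compressed, for unit transmission times and every fixed $M\ge3$. Exact optimality takes $(1+o(1))M(M-1)K^{M-2}\log_2K$ bits in the worst case, whatever the representation, so even the leading constant of the table is optimal. Optimality within a factor $1+\epsilon$ takes $\Theta(K^{M-2}\log\min\{K,2+1/\epsilon\})$ bits, uniformly over $\epsilon>0$. In particular, no finite approximation ratio lowers the exponent. For monotone error functions, exact optimality takes $\Theta(K^{M-2})$ bits, and the lower bound holds arbitrarily close to a weighted sum of ages.

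## I. Introduction

A remote predictor combines the latest features received from several sensors. When the sensors share a channel, these features have different ages, and the expected error is a function of the AoI vector [1]–[3]. This function need not be monotone or separable.

Zhang, Sun, and Ji [1] showed how to minimize the time average of such a function. With two modalities, two integers describe an optimal policy. With $M\ge3$ modalities, their optimal switching-type policy (OPT-ST) is a table with one row for each of at most $M(M-1)K^{M-2}$ switching states. Each row holds a transmission count and the next modality. They note that no closed form is known in this case, and they propose smaller heuristic policies.

A policy's average error depends only on the cycle that it eventually follows. Most rows of the table might therefore be unnecessary, especially if some loss is tolerated. This leads to our question:

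*How many bits does an optimal or nearly optimal multimodal scheduler need?*

Our contributions are as follows.

- We prove that the OPT-ST table is asymptotically incompressible (Theorem 1). There are instances whose only optimal cycle visits almost every switching state and carries almost $\log_2K$ bits at each of them.
- We determine the trade-off between storage and relative error up to constant factors (Theorem 2). A code with $O(\log(2+1/\epsilon))$ bits per row always suffices. It matches our lower bound whenever $\epsilon\ge1/K$.
- For monotone error functions, we show that almost all transmission counts can be deleted and recovered from the next-modality entries (Theorem 3). The exponent $M-2$ is still necessary.

The lower bounds are unconditional, and they cover randomized and history-dependent policies.

## II. Related Work

**Table I. Worst-case storage in bits, for fixed $M\ge3$.**

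| Error function | Guarantee | Storage | Work |
|---|---|---|---|
| General | Optimal | at most $(1+o(1))M(M-1)K^{M-2}\log_2K$ | [1] |
| General | Optimal | exactly $(1+o(1))M(M-1)K^{M-2}\log_2K$ | **This work** |
| General | Ratio $1+\epsilon$ | $\Theta(K^{M-2}\log\min\{K,2+1/\epsilon\})$ | **This work** |
| Monotone | Optimal | $\Theta(K^{M-2})$ | **This work** |

**Structure of AoI schedules.** Jhunjhunwala and Moharir [4] reduced AoI scheduling over reliable channels to a minimum mean cycle problem. Tripathi and Modiano [5] proved a switching property of shortest optimal cycles for separable monotone costs, and we reuse their cycle-splitting idea in Theorem 3. The case of two correlated sources was solved in [1] and [2].

**Long schedules and hardness.** Pinwheel scheduling, in which each age has a deadline, can require exponentially long periods [6] and is PSPACE-complete [7]. Related maintenance problems are also PSPACE-hard [8]. Gąsieniec, Smith, and Wild [9] studied finite lists of schedules that serve all feasible pinwheel instances with a given number of tasks. Our storage measure is the logarithm of the size of an analogous list. These results do not determine it, since a long schedule can have a short description.

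**Tools.** We use the prefer-min de Bruijn sequence [10]–[12]. We also use standard devices: fooling sets, greedy codes, secret sharing, and reserving a few vertices to join paths into a cycle. Lemma 4 adapts the scale-compression idea in the metric sketches of Indyk and Wagner [13].

The closest work is [1], which supplies the switching states and the upper bound in Theorem 1. We know of no earlier matching lower bound for this model, and of no smaller representation with the guarantees of Theorems 2 and 3.

## III. System Model and Problem Formulation

We use the model of [1] with unit transmission times, no preprocessing delay, and a common truncation level $K$. Throughout, $M\ge3$ is fixed, $d:=M-2$, and $K$ is sufficiently large. Implied constants depend only on $M$, and logarithms are binary.

### A. AoI and Inference Error

The state is the AoI vector $\boldsymbol\Delta(t)\in\mathcal K:=\{1,\dots,K\}^M$, with an arbitrary fixed initial value. One modality is sent in each slot. Its age becomes $1$, and every other age increases by one, up to $K$. For an error function $L:\mathcal K\to[0,\infty)$ and a policy $\pi$, let
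$$J_\pi(L):=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=0}^{T-1}L(\boldsymbol\Delta(t)),\qquad J^*(L):=\inf_\pi J_\pi(L).$$

A *cycle* is a simple directed cycle of the state transition graph. The last $K$ decisions determine the state, so repeating the decisions of a cycle leads onto that cycle. Conversely, every finite trajectory splits into cycles and a path of at most $K^M$ states. Hence $J^*(L)$ is the least mean of $L$ over a cycle.

To *forbid* states means to give them a common cost so large that every cycle through one of them has mean above all values under consideration.

### B. Storage Complexity

**Definition 1.** For $\epsilon\ge0$, let $B_\epsilon$ be the minimum of $\log|\mathcal P|$ over sets $\mathcal P$ of policies such that every $L$ has some $\pi\in\mathcal P$ with $J_\pi(L)\le(1+\epsilon)J^*(L)$. Define $B_\epsilon^{\uparrow}$ in the same way for coordinatewise non-decreasing $L$.

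Up to rounding, $B_\epsilon$ is the number of bits that a scheduler must retain about $L$. There is no restriction on how the bits are computed or decoded.

**Lemma 1.** *If*
$$J^*(L+L')>(1+\epsilon)\bigl(J^*(L)+J^*(L')\bigr),\tag{1}$$
*then no policy is within a factor $1+\epsilon$ of optimal for both $L$ and $L'$. For $\epsilon=0$, (1) holds whenever $L$ and $L'$ have no common optimal cycle.*

*Proof.* Every policy satisfies $J^*(L+L')\le J_\pi(L)+J_\pi(L')$. If (1) fails for $\epsilon=0$, then a cycle optimal for $L+L'$ is optimal for both summands. ∎

### C. Switching States and Moves

In a state on a cycle, one age equals $1$ and the ages below $K$ are distinct. As in [1], such a state is a *switching state* if some age equals $2$. There are at most $M(M-1)K^d$ switching states. A cycle without one always sends the same modality.

A *move* of *length* $r\ge1$ starts at a switching state, sends the current modality $r-1$ more times, and then sends a different modality, its *target*. It ends at a switching state. Its *run* consists of the $r$ states before the end state, beginning with the start state. Moves on a cycle have length at most $K$.

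A state is *regular* if all its ages are below $K$. A regular switching state $\boldsymbol\delta$ is determined by its *order* $(m_0,\dots,m_{d+1})$, which lists the modalities by increasing age, and its *gaps*
$$g_i:=\delta_{m_{i+1}}-\delta_{m_i},\qquad 1\le i\le d.$$
A move between regular states, with length $r$ and target $m_i$, brings $m_i$ to the front of the order. The new gaps are
$$\begin{cases}(g_1+r,g_2,\dots,g_d), & i=1\quad\text{(an exchange)},\\ (r,g_1,\dots,g_{i-2},\,g_{i-1}+g_i,\,g_{i+1},\dots,g_d), & 2\le i\le d,\\ (r,g_1,\dots,g_{d-1}), & i=d+1\quad\text{(a rotation)}.\end{cases}\tag{2}$$

The *line* of a regular switching state is $(m_2,\dots,m_{d+1};g_2,\dots,g_d)$. Its *position* is $g_1$, and its *type* is $m_0$. Each line has two types. There are $O(K^{d-1})$ lines and $O(K^{d-1})$ irregular switching states. Two facts follow directly from the age dynamics.

**Fact 1.** A regular state lies on runs from only one switching state, obtained by lowering all ages except the smallest equally until the second smallest is $2$. Thus a closed sequence of moves with distinct start states and regular runs is a cycle.

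**Fact 2.** Let a move of length $r$ end at a regular state at position $e$. If it is an exchange, it starts at a regular state on the same line, at position $e-r$. Otherwise $e=r$. Shortening the move by $h<r$ slots preserves the line and type of its end state and changes the position to $e-h$.

We say that such a move *covers* positions $e-r+1,\dots,e$. Its start state and target determine the line and type of its end state, as well as the first covered position.

### D. Realizing the Hard Instances

The functions in the lower bounds of Theorems 1 and 2 satisfy the hypothesis of the next lemma. They are therefore errors of optimal predictors, and truncation is exact for them.

**Lemma 2.** *Suppose that $L$ takes its maximum value $\Lambda>0$ at every vector with an entry $K$. Then some stationary source has minimum mean squared error $L(\min\{\boldsymbol\delta,K\})$ at every AoI vector $\boldsymbol\delta$, where the minimum is taken coordinatewise.*

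*Proof.* Do the following independently for each $t$. Draw the target $Y_t=\pm\sqrt\Lambda$ uniformly. For each $\boldsymbol\delta\in\{1,\dots,K-1\}^M$, draw an independent sign $N_{t,\boldsymbol\delta}$ with mean $\sqrt{1-L(\boldsymbol\delta)/\Lambda}$. Then draw $M$ signs uniformly, subject to their product being $N_{t,\boldsymbol\delta}\operatorname{sgn}Y_t$. Put the $m$-th sign in the feature generated by modality $m$ at time $t-\delta_m$.

At time $t$, the receiver holds all $M$ signs indexed by $(t,\boldsymbol\delta)$ exactly when its AoI vector is $\boldsymbol\delta$. Incomplete sets of signs, and signs for other times, are jointly independent of $Y_t$ and the complete set. The error is thus $\Lambda(1-(\mathbb EN_{t,\boldsymbol\delta})^2)=L(\boldsymbol\delta)$, or $\Lambda$ if no set is complete. ∎

## IV. Optimal Policies: The Table Is Incompressible

**Theorem 1.** *As $K\to\infty$,*
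$$B_0=(1+o(1))\,M(M-1)K^{M-2}\log K.$$

*Proof sketch.* We cut each line into blocks and join consecutive blocks by arbitrary bijections. This gives disjoint chains of exchanges through almost all switching states. We link the chains into one cycle through a reserved set of states. A potential function then makes that cycle uniquely optimal, and counting the bijections gives the bound. Appendix A has the full proof. ∎

**Remark 1.** The per-iteration time of OPT-ST is $O(K^{M-1})$. Any algorithm that reads entries of $L$ and finds an optimal policy with probability at least $2/3$ needs $\Omega(K^{M-1})$ reads. To see this, let $L$ equal $1$ except for a zero at one uniformly random regular state with distinct ages and smallest age $1$. There are $\Theta(K^{M-1})$ such states, and each lies on a cycle of length below $K$. An optimal policy spends at least a $1/K$ fraction of its time at the zero, so one policy serves at most $K$ instances. With $q$ reads, the success probability is $O((q+K)/K^{M-1})$.

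## V. Near-Optimal Policies: The Storage–Error Trade-Off

**Theorem 2.** *There are positive constants $c_1,c_2,K_0$, depending only on $M$, such that for all $K\ge K_0$ and all $\epsilon>0$,*
$$c_1\le\frac{B_\epsilon}{K^{M-2}\log\min\{K,\,2+1/\epsilon\}}\le c_2.$$

*Proof sketch.* We first construct $2^{\Omega(K^d)}$ instances with optimal error zero and no common zero-error cycle. For small $\epsilon$, we obtain the logarithmic factor by locally permuting a de Bruijn sequence of move lengths and charging for every shortcut.

For the upper bound, we take a shortest part of an optimal cycle that closes into a nearly optimal cycle. Suppose that one of its moves could have stopped where another ends. Which of the two stops there is determined by whether a certain average cost is at most $J^*$ or above $(1+\epsilon)J^*$. All these comparisons can be encoded with $O(\log(2+1/\epsilon))$ bits per move. Appendices B and C have the full proof. ∎

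**Remark 2.** The bound $\Omega(K^{M-2})$ holds for $\{0,1\}$-valued functions that are symmetric in the modalities. For large $K$, it rules out any finite approximation ratio for every policy class with $2^{o(K^{M-2})}$ members. The round-robin threshold policies of [1] form such a class. When $M\ge4$, so do the rules that maximize a per-modality index $F_m(\Delta_m)$ with a fixed priority for ties, since there are at most $(MK)!$ of them.

**Remark 3.** The theorem concerns relative error. For $0<\epsilon\le1$, an additive error of $\epsilon\max L$ needs only $O(K/\epsilon)$ bits. Choose $\lceil K/\epsilon\rceil$ consecutive slots of an optimal periodic schedule with mean at most $J^*$, and repeat their decisions together with the preceding $K$ decisions.

## VI. Monotone Inference Error

**Theorem 3.** *We have*
$$\Omega(K^{M-2})\le B_0^{\uparrow}\le(1+o(1))\,M(M-1)K^{M-2}\log M.$$
*Moreover, there is a weighted sum of ages $L_0$ such that, for every $\kappa>0$, the lower bound holds among strictly increasing functions $L$ with $\|L-L_0\|_\infty\le\kappa$.*

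*Proof sketch.* On a shortest optimal cycle, the move that ends at a given state is the one with the oldest target among all moves that could end there. This rule recovers the move lengths from the targets. For the lower bound, two fast modalities have two equally good patterns, while $M-2$ slow modalities form a clock of period $\Theta(K^{M-2})$. A small perturbation selects the pattern at each reading of the clock. Appendix D has the full proof. ∎

## VII. Conclusion

The exponent $M-2$ obtained in [1] cannot be lowered by changing the representation, by allowing a finite approximation ratio, or by assuming monotonicity alone. The possible saving is the factor $\log K$. It is unavoidable for general exact optimization, shrinks to $\log(2+1/\epsilon)$ for relative error $\epsilon\ge1/K$, and disappears for monotone errors. We leave open the leading constants in Theorems 2 and 3, and the extension of their upper bounds to unequal transmission times.

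## Appendix A. Proof of Theorem 1

For the upper bound, list the first switching state of an optimal cycle, the number of its moves, and the length and target of each move. This takes at most $M(M-1)K^d\log(MK)+O(\log K)$ bits.

Costs are attached to states rather than transitions, so the lower bound needs a criterion for making a cycle uniquely optimal.

**Lemma 3.** *Let $C$ be a cycle of regular states. Suppose that each move of $C$ is either a rotation or an exchange whose length is smaller than the first gap of every switching state of $C$. Then $C$ is the only optimal cycle for some $L$.*

*Proof.* Write $x^+$ for the successor of $x$ on $C$. Let $\phi(x)$ be the largest age of $x$ if $x$ is a switching state, and $0$ otherwise. We claim that $\phi(x')>\phi(x^+)$ for every transition $x\to x'$ between states of $C$ with $x'\ne x^+$.

If $x^+$ is not a switching state, then $x'$ is one, and the claim holds. Otherwise $x$ ends a run. By Fact 1, continuing that run leaves $C$, so $x'$ is a switching state. If the move of $C$ were an exchange of length $r$, then $x'$ would have first gap $r$, which is excluded. The move is therefore a rotation. Thus $x^+$ resets the largest age of $x$ while $x'$ increases it, which proves the claim.

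Forbid all states outside $C$, and set $L(x):=K+\phi(x)-\phi(x^+)$ on $C$. A cycle $Z$ within the states of $C$ has total cost
$$K|Z|+\sum_{x\to x'\text{ in }Z}\bigl(\phi(x')-\phi(x^+)\bigr).$$
Its mean exceeds $K$ unless $Z=C$. ∎

Set
$$F:=\lfloor K/\log K\rfloor,\qquad \ell:=\lfloor K/(\log K)^{d+1}\rfloor,\qquad H:=K-2MF.$$
Call a gap *short* if it is at most $2F$, and *long* otherwise. A regular switching state is a *main state* if all its gaps are long and their sum is at most $H$. The number of main states is
$$M!\binom{H-2dF}{d}=(1-o(1))M(M-1)K^d.$$

**Step 1: Chains.** On each line, the positions of main states form an interval starting at $2F+1$. Cut it from the left into blocks of $\ell$ positions, and discard the remainder. For each two consecutive blocks and each type, choose a bijection from the $\ell$ states of that type in the first block to the $\ell$ states of the other type in the second. Each matched pair is joined by an exchange of length below $2\ell$.

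This gives $O(\ell K^{d-1})=o(K^d)$ disjoint chains, and only $o(K^d)$ main states are discarded. Since $\log\ell!=(1-o(1))\ell\log K$, the logarithm of the number of choices of bijections is
$$(1-o(1))M(M-1)K^d\log K.\tag{3}$$

The last state of a chain has gap sum in $(H-2\ell,H]$, and its first state has $g_1\in(2F,2F+\ell]$. Hence, for $1\le j\le d$:

- (a) at most $O(\ell K^{j-1})$ chains have a last state with prescribed first $d-j$ gaps;
- (b) at most $O(\ell K^{j-1})$ chains have a first state with prescribed last $d-j$ gaps.

**Step 2: Links.** Arrange the chains in any cyclic order. Let $s$ be the last state of a chain, and let $s'$, with gaps $(g'_1,\dots,g'_d)$, be the first state of the next. We join them in two stages:

1. Make $n$ rotations with lengths $f_1,\dots,f_n\in\{F,\dots,2F-1\}$, following some of them by one exchange of length $1$.
2. Make $d$ rotations with lengths $g'_d,\dots,g'_1$.

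A rotation acts on the order as an $M$-cycle, and an exchange acts as an adjacent transposition. The operations "rotate" and "rotate, then exchange" therefore generate all permutations. So we can fix $n=O(1)$ and the places of the exchanges to make the final order that of $s'$. Adding $M$ plain rotations ensures $n\ge d$. By (2), the link then ends at $s'$ for every choice of the $f_i$. All ages along it are at most $H+2(d+1)F+2<K$.

Each interior switching state of the link has one of two forms:

- $j$ short gaps followed by the first $d-j$ gaps of $s$, with $1\le j\le d$;
- the last $d-j$ gaps of $s'$ followed by $j$ short gaps, with $1\le j<d$.

In particular, it is not a main state. Its short gaps have the form $f_i$ or $f_i+1$, for $j$ distinct indices $i$.

**Step 3: Disjointness.** Build the links one at a time, choosing the $f_i$ independently and uniformly. An interior state with $j$ short gaps is uniform over $F^j$ possibilities. By (a) and (b), earlier links contain $O(\ell K^{j-1})$ of these. The probability that the new link meets an earlier one is therefore $O(1/\log K)$.

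Two interior states of the new link can coincide only if their short gaps occupy the same places, so both must belong to the first stage. Their first gaps either differ by exactly one or depend on different $f_i$. They therefore coincide with probability at most $1/F$. Hence some choice avoids all collisions.

By Fact 1, the chains and links form a cycle. All its first gaps are at least $F$, and all its exchanges have length below $2\ell<F$. Lemma 3 makes it the only optimal cycle for some $L$. Different choices of bijections give different cycles, so Lemma 1 and (3) finish the proof. ∎

## Appendix B. Proof of the Lower Bound in Theorem 2

Let $A:=2\lfloor K/(8M)\rfloor$ and $I:=\{A,\dots,2A-1\}$. All prescribed gaps and move lengths below are less than $2A$, so all prescribed runs are regular.

**Proposition 1.** *For every $\epsilon\ge0$, we have $B_\epsilon\ge A^{d-1}(A/2-2)$.*

*Proof.* Let $(G_i)$ be a cyclic de Bruijn sequence of length $A^{d-1}$ over $I$, containing each word of length $d-1$ once. For $d=1$, take the single term $A$. For each $i$, choose a set $Q_i\subseteq\{3,\dots,G_i\}$ that contains $G_i$ and all odd numbers in this range. There are at least $2^{A/2-2}$ choices for each $i$.

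Call the gap vectors
$$(q,G_{i-1},\dots,G_{i-d+1}),\qquad q\in Q_i,$$
*listed*. Their last $d-1$ entries determine $i$. At a switching state with listed gaps and any order, prescribe a move as follows. If $q<G_i$, take the exchange to the next element of $Q_i$, which has length $1$ or $2$. If $q=G_i$, take the rotation of length $3$. Both lead to listed gaps. Let $L$ be $0$ on the prescribed runs and $1$ elsewhere. Then $J^*(L)=0$.

A zero-cost cycle is regular, so it consists of moves between states with listed gaps. By Fact 1, no move is longer than the prescribed one. If a move is an exchange, it preserves $i$, so it reaches listed gaps only if it is the prescribed move. If it is not an exchange, its length becomes the first gap and is thus at least $3$. Hence $q=G_i$ and the length is $3$. This move must be a rotation, since otherwise (2) merges two elements of $I$ into a gap of at least $2A$.

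Every zero-cost cycle therefore follows the prescribed moves and visits exactly the listed gap vectors. It determines all the sets $Q_i$. Two different choices give $J^*(L+L')>0$, and Lemma 1 applies for every $\epsilon$. ∎

For the next proposition, we use the following theorem of Martin and of Fredricksen and Maiorana [10], [11]; see also [12, Secs. 1–2]. It is immediate for $d=1$. A *Lyndon word* is a word strictly smaller, lexicographically, than all its nontrivial cyclic shifts.

> Concatenate in lexicographic order the Lyndon words over $\{0,\dots,A-1\}$ whose lengths divide $d$. The resulting cyclic sequence contains each word of length $d$ exactly once, and it is the greedy prefer-min sequence. That is, if $\nu(w)\in\{1,\dots,A^d\}$ is the place of the last symbol of the length-$d$ window $w$, then $\nu(vy)$ increases with the symbol $y$ for every word $v$ of length $d-1$. The last window is $(A-1)^d$.

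**Proposition 2.** *If $k$ is an integer with $4\le k\le A/4$ and $\epsilon\le1/(2^{d+6}dk^2)$, then $B_\epsilon=\Omega(K^d\log k)$.*

*Proof.* **Step 1: Arrangements.** Let $x=x_1\cdots x_{d-1}$ satisfy $x_1<A/2\le x_2,\dots,x_{d-1}$. For $d=1$, let $x$ be empty. The words $xy$ with $A/2\le y\le A-1$ are Lyndon words and are consecutive in the concatenation.

Split $\{A/2,\dots,A-2\}$ into intervals of $k$ symbols, discarding the remainder. Each interval gives a segment
$$x\,y_1\,x\,y_2\cdots x\,y_k\,x.$$
Call its $kd$ windows a *group*. The groups are disjoint intervals in the order $\nu$, and none contains the last window. Their number $\Gamma$ satisfies
$$\Gamma\ge(A/2)^{d-1}\frac{A}{4k}=\frac{A^d}{2^{d+1}k}.$$

Permuting $y_1,\dots,y_k$ only reorders the windows within the group. An *arrangement* $\sigma$ chooses one permutation for each group. Write $\sigma(w)$ for the successor of window $w$ in the resulting cyclic sequence, and keep the original numbering $\nu$. Then $\nu(\sigma(w))-\nu(w)\le2kd$.

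**Step 2: Error functions.** Let the window $w=w_1\cdots w_d$ represent the switching states with gaps $(2A-1-w_d,\dots,2A-1-w_1)$ whose order is a cyclic shift of $(1,\dots,M)$. Put $r(w):=2A-1-w_d$. At these states, prescribe the rotation of length $r(\sigma(w))$, which leads to a state represented by $\sigma(w)$.

Let $\eta:=A/(2kd)$. At the switching states represented by $w$, define $L_\sigma$ to be
$$r(w)-\eta\bigl(\nu(\sigma(w))-\nu(w)\bigr)\ge0.$$
Let $L_\sigma$ be zero on the rest of the prescribed runs, and forbid all other states.

A cycle that avoids forbidden states uses only rotations, because every other move changes the cyclic order of the modalities. By Fact 1, each of its moves $w\to w'$ has $r(w')\le r(\sigma(w))$. The windows $w'$ and $\sigma(w)$ share their first $d-1$ symbols, so
$$\nu(w')\ge\nu(\sigma(w)).\tag{4}$$
The duration of the cycle is the sum of $r(w)$ over its switching states. Its cost therefore equals its duration plus $\eta E_\sigma$, where
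$$E_\sigma:=\sum_{w\to w'}\bigl(\nu(w')-\nu(\sigma(w))\bigr)\ge0.$$
The prescribed moves attain equality, so $J^*(L_\sigma)=1$.

**Step 3: Separation.** Let $\sigma$ and $\tau$ differ in at least $\Gamma/2$ groups. A cycle allowed by both induces a closed walk on windows, which splits into simple closed walks. We show that each such walk $Z$, with $|Z|$ moves, satisfies
$$E:=E_\sigma(Z)+E_\tau(Z)\ge\frac{|Z|}{2^{d+3}k}.\tag{5}$$

Call each group, and each window outside the groups, a *cell*. Every arrangement visits the cells in the order $\nu$. If $Z$ avoids the last window, then by (4) it never moves to an earlier cell, so it stays in one cell. Then $|Z|\le kd$. Also $E\ge1$, since $Z$ is not the full tour of $\sigma$. This gives (5).

Now suppose that $Z$ contains the last window. For each move with $w'\ne\sigma(w)$, mark the windows numbered from $\nu(\sigma(w))$ through $\nu(w')$. Do the same for $\tau$. At most $2E$ windows are marked.

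Let $G$ be a group with no marked window. Follow $Z$ from the last window until the first move $w\to w'$ with $w'$ in or after $G$. Then $\sigma(w)$ is in or before $G$. Since $G$ is unmarked, $w'=\sigma(w)$, and this is the first window of $G$ under $\sigma$. Every later move with $\sigma(w)\in G$ also follows $\sigma$. So $Z$ traverses $G$ in the order of $\sigma$ and, by the same argument, in the order of $\tau$. Thus $\sigma$ and $\tau$ agree on $G$. It follows that $2E\ge\Gamma/2$, which gives (5) because $|Z|\le A^d$.

Each move lasts fewer than $2A$ slots, so (5) yields
$$J^*(L_\sigma+L_\tau)>2+\frac{\eta}{2A\cdot2^{d+3}k}=2+\frac1{2^{d+5}dk^2}\ge2(1+\epsilon).$$

**Step 4: Counting.** At most $2^\Gamma(k!)^{\Gamma/2}$ arrangements differ from a given one in fewer than $\Gamma/2$ groups. Greedy selection gives at least $(k!)^{\Gamma/2}2^{-\Gamma}$ arrangements that pairwise differ in at least $\Gamma/2$ groups. By Lemma 1,
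$$B_\epsilon\ge\Gamma\left(\tfrac12\log k!-1\right)=\Omega(K^d\log k).\qquad∎$$

To obtain the lower bound in Theorem 2, take $k=\lfloor\min\{A/4,(2^{d+6}d\epsilon)^{-1/2}\}\rfloor$. If $k\ge4$, apply Proposition 2. Otherwise $1/\epsilon=O(1)$, and Proposition 1 suffices. ∎

## Appendix C. Proof of the Upper Bound in Theorem 2

Since $B_\epsilon$ is non-increasing in $\epsilon$ and $B_0=O(K^d\log K)$, it suffices to prove $B_\epsilon=O(K^d\log(2/\epsilon))$ for $0<\epsilon\le1$. For a sequence $(a_i)$ and an index set $S$, write $a(S):=\sum_{i\in S}a_i$.

**Lemma 4.** *Any non-negative reals $a_1,b_1,\dots,a_n,b_n$ have a summary of $O(n\log(2/\epsilon))$ bits that distinguishes $a(S)\le b(S)$ from $a(S)>(1+\epsilon)b(S)$ for every interval $S$ of indices.*

*Proof.* Put $w_i:=a_i+b_i$ and $\eta:=\epsilon/24$. Flag and delete the indices with $w_i=0$. An interval consisting of such indices satisfies the first alternative.

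Call an interval $V$ *isolated* if $w(V)\le\eta w_j$ for every index $j$ adjacent to $V$. The full range is isolated. Two isolated intervals cannot each contain a neighbor of the other. Hence they are either nested, or disjoint and non-adjacent.

The *core* $V^\circ$ consists of the indices of $V$ that lie in no smaller isolated interval. The cores are nonempty and partition the indices. Suppose that $V$ is the smallest isolated interval containing an interval $S$. Each maximal isolated proper subinterval of $V$ that meets $S$ has a neighbor in $S\cap V^\circ$. Each index neighbors at most two such subintervals, so
$$w(S\setminus V^\circ)\le2\eta\,w(S\cap V^\circ).\tag{6}$$

Let $h_i:=\lfloor\log w_i\rfloor$. The summary stores:

- the isolated intervals, as nested parentheses, in $O(n)$ bits;
- the integers $\lfloor a_i/(\eta2^{h_i})\rfloor$ and $\lfloor b_i/(\eta2^{h_i})\rfloor$, which are at most $2/\eta$;
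- the difference $h_i-h_j$, in signed unary, for every two consecutive elements $i,j$ of a core.

We bound the last item within one core $V^\circ$. Take consecutive elements $i,j$ with $h_i<h_j$, and an integer $h\in(h_i,h_j]$. Let $U$ be the maximal interval containing $i$ whose weights are all below $2^h$. It excludes $j$ and the neighbors of $V$, so $U\subsetneq V$. Since $i\in V^\circ$, the interval $U$ is not isolated. Hence $w(U)>\eta2^h$, and (6) gives $w(U\cap V^\circ)>\eta2^{h-1}$.

For fixed $h$, distinct intervals $U$ are disjoint, and each arises from at most two consecutive pairs. The sum of the absolute differences in this core is therefore at most
$$2\sum_{i\in V^\circ}\ \sum_{h:\,2^h>w_i}\min\left\{1,\frac{w_i}{\eta2^{h-1}}\right\}=O\bigl(|V^\circ|\log(1/\eta)\bigr).$$
This proves the size bound.

Let $\hat a$ and $\hat b$ be the sums over $S\cap V^\circ$ of $a_i$ and $b_i$, each rounded down to a multiple of $\eta2^{h_i}$. The summary determines them up to a common positive factor. By (6), both $a(S)-\hat a$ and $b(S)-\hat b$ lie in $[0,3\eta w(S)]$.

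If $a(S)\le b(S)$, then $\hat b\ge(1-\epsilon/4)b(S)$, so $\hat a\le(1+\epsilon/2)\hat b$. If $a(S)>(1+\epsilon)b(S)$, then $\hat a\ge(1-\epsilon/4)a(S)>(1+\epsilon/2)\hat b$. This distinguishes the two cases. ∎

**Step 1: Choosing a cycle.** Let $\lambda:=J^*(L)$, and let $z_0,\dots,z_{T-1}$ be an optimal cycle. A fixed-modality policy takes $O(1)$ bits, so assume that $z_0$ is a switching state.

Call a segment $z_p,\dots,z_q$, with $0\le p\le q<T$, *good* if $z_p$ is a switching state, $z_q\to z_p$ is a transition, and the mean cost of the segment is at most $(1+\epsilon)\lambda$. The whole cycle is good. Close a shortest good segment into a cycle $D$. We will encode $D$.

List the moves of $D$ starting from $z_p$. Call a move other than the last *coded* if its end state is regular and it is either a non-exchange or an exchange immediately following a coded move. Every uncoded move is one of the following:

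- the last move;
- one of $O(K^{d-1})$ moves with irregular end states;
- a member of an initial sequence of exchanges on one line, of total length below $K$.

The lengths of all uncoded moves can be stored in $O(K^{d-1}\log K+K)=O(K^d)$ bits, using unary for the third kind.

**Step 2: Comparing moves.** Let coded move $i$ end at time $t_i$ and position $e_i$. Define
$$u_i:=t_i-e_i,\qquad\Phi_i:=\sum_{t<t_i}L(z_t).$$
By Fact 2, $u_i$ is the start time of the latest non-exchange up to and including move $i$. Both $u_i$ and $\Phi_i$ are therefore non-decreasing in time.

Say that move $j$ *passes* move $i\ne j$ if their end states have the same line and type and $j$ covers $e_i$. In that case $e_i<e_j$, and Fact 2 gives a transition from $z_{t_j-(e_j-e_i)-1}$ to $z_{t_i}$. If $i$ is earlier than $j$, we claim that
$$\begin{aligned}j\text{ passes }i&\ \Longrightarrow\ \Phi_j-\Phi_i>(1+\epsilon)\lambda(u_j-u_i),\\ i\text{ passes }j&\ \Longrightarrow\ \Phi_j-\Phi_i\le\lambda(u_j-u_i).\end{aligned}\tag{7}$$

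In the first case, the states at times $t_i,\dots,t_j-(e_j-e_i)-1$ close into a cycle of length $u_j-u_i$. This segment is shorter than $D$, so it is not good. Its cost is at most $\Phi_j-\Phi_i$, which gives the first inequality.

In the second case, deleting the $u_j-u_i$ states at times $t_i-(e_i-e_j),\dots,t_j-1$ from the original optimal cycle leaves a cycle. That cycle has mean at least $\lambda$, so the deleted states have mean at most $\lambda$. Their cost is at least $\Phi_j-\Phi_i$, which gives the second inequality.

**Step 3: Encoding.** Store $z_p$, the target of every move, which moves are coded, and the uncoded lengths. Use one bit per switching state to mark the end states of coded moves.

For each line, list its coded moves in time order, recording only their types and whether they are exchanges. Apply Lemma 4 to the increments of $\Phi$ and $\lambda u$ along this list. The total size, including the list lengths, is $O(K^d\log(2/\epsilon))$.

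For each pair on a list, the summary selects one of the two alternatives in (7), and so names one of the two moves as passed. This answer is correct whenever one of them does pass the other.

**Step 4: Decoding.** Scan the positions $e=1,2,\dots$ of each line. Suppose that we know which coded moves end before $e$, and where. By Fact 2, the coded moves covering $e$ are the unfinished non-exchanges and the unfinished exchanges whose predecessor on the list has finished.

Fix a type. If its state at position $e$ is unmarked, no coded move ends there. If it is marked, exactly one covering move of that type ends there, and all the others pass it. This move is named as passed in each of its pairs with the other candidates. No second candidate can have this property, so the decoder identifies it. The scan thus recovers all end positions.

Finally, replay $D$ from $z_p$. For a coded move, the start state and target identify the line. The next unread entry of that line's list gives the end position, and hence the length. This recovers $D$, whose mean is at most $(1+\epsilon)\lambda$. ∎

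## Appendix D. Proof of Theorem 3

**Upper bound.** Let $C$ be a shortest optimal cycle. We may assume that it contains a switching state. We first prove the following property, in the manner of [5]:

> If $C$ sends modality $m$ at state $x$, then no state $x'$ of $C$ agrees with $x$ outside coordinate $m$ and has $x'_m>x_m$.

Suppose that such an $x'$ exists. Split $C$ into the arc from $x^+$ through $x'$ and the arc from $(x')^+$ through $x$. Both are nonempty. The first closes into a cycle, since sending $m$ at $x'$ also gives $x^+$.

The decisions that generate the second arc take $x'$ to $x\le x'$. Transitions preserve the coordinatewise order, so every further repetition of these decisions costs no more than that arc. The repetition eventually becomes periodic. It therefore yields a cycle whose length and mean are at most those of the arc. One of the two arcs has mean at most $J^*(L)$, which contradicts the choice of $C$. This proves the property.

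For each switching state, store one of $M$ symbols: either "not on $C$" or the target of its move. Also store the start states and lengths of the moves with irregular end states. This takes at most $M(M-1)K^d\log M+O(K^{d-1}\log K)$ bits.

For every remaining move, we know the line and type of its end state and its first covered position. Scan each line by increasing position, separately for each type. A move ends at the current state exactly when that state is on $C$. The candidates are the unfinished moves whose first covered position has been reached. The states from which they would switch are known and distinct, and they agree outside the target coordinate. By the property above, the candidate with the largest target age ends there. This recovers $C$.

**Lower bound.** Name the modalities $a,b,1,\dots,d$. Let $q_i$ be the largest power of the $i$-th prime below $K/(6(d+1))$, so that $q_i=\Theta(K)$. Put
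$$P_i:=6(d+1)q_i<K,\qquad w_i:=8/P_i^2,\qquad L_0(\boldsymbol\delta):=3\delta_a+\delta_b+\sum_{i=1}^dw_i\delta_i.$$

Consider any cycle, with expectations and probabilities taken over a uniform state of it. Let $f_m$ be the frequency of modality $m$, and let $f:=\sum_{i=1}^df_i=1-f_a-f_b$. Each age $j<K$ of modality $m$ has probability at most $f_m$. Hence
$$3\,\mathbb E\delta_a\ge6-3f_a+3\,\mathbb P(\delta_a\ge3),\qquad\mathbb E\delta_b\ge3-3f_b+\mathbb P(\delta_b\ge4).$$

Each transmission of a numbered modality either belongs to a pair of consecutive slots without $a$, or is the middle of a pattern $a,i,a$. The former produces $\delta_a\ge3$, and the latter produces $\delta_b\ge4$. Thus $f\le2\,\mathbb P(\delta_a\ge3)+\mathbb P(\delta_b\ge4)$, and
$$\mathbb E[3\delta_a+\delta_b]\ge6+4f.\tag{8}$$

For a numbered modality,
$$w_i\mathbb E\delta_i\ge w_i(P_i+\tfrac12)-w_if_i\sum_{j=1}^{P_i}(P_i+\tfrac12-j)=w_i(P_i+\tfrac12)-4f_i.\tag{9}$$
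Equality holds exactly when its age never exceeds $P_i$ and reaches $P_i$ after every transmission, that is, when it is sent exactly every $P_i$ slots. Adding (8) and (9) gives
$$J^*(L_0)\ge6+\sum_{i=1}^dw_i(P_i+\tfrac12).\tag{10}$$

Now form a schedule with a period of $R:=(d+1)\prod_iq_i$ frames, each of six slots. In frame $n$, send $a\,i\,a\,b\,a\,b$ if $n\equiv i\pmod{(d+1)q_i}$ for some $i\in\{1,\dots,d\}$. These conditions are mutually exclusive. In every other frame, choose freely between $ababab$ and $aabaab$. At least $\prod_iq_i=\Omega(K^d)$ frames are free.

The sum of $3\delta_a+\delta_b$ is $36$ over either free pattern and $40$ over $aiabab$. Modality $i$ is sent exactly every $P_i$ slots. Every such schedule therefore attains (10). The ages of the numbered modalities determine the slot index modulo $\operatorname{lcm}(P_1,\dots,P_d)=6R$. So each schedule is a cycle $C$, and different choices give different cycles.

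Fix $0<\kappa'<\min\{\kappa,w_1,\dots,w_d\}$, and define
$$L_C(\boldsymbol\delta):=L_0(\boldsymbol\delta)+\kappa'\,\mathbf 1\{\boldsymbol\delta\notin C\}.$$
This function is strictly increasing and lies within $\kappa$ of $L_0$. A cycle optimal for $L_C$ must be optimal for $L_0$ and use only states of $C$. By the equality case of (9), the slot index read from its ages advances by one in each slot. That cycle is therefore $C$. Lemma 1 gives $B_0^{\uparrow}\ge\prod_iq_i=\Omega(K^d)$, already for this family of functions. ∎
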